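# Hidden Units as Rank-One Terms: A Simpler Proof of the PEANuT–LoRA Equivalence and Its Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

PEANuT adapts a frozen weight $\mathbf W^0$ by adding $\sigma(\mathbf W^0\boldsymbol\Theta_1)\boldsymbol\Theta_2$, where $\sigma$ is the ReLU. Zhong et al. (2024) proved that, for a loss invariant under projection onto the column space of $\mathbf W^0$, the optimal loss of rank-$r$ LoRA lies between those of PEANuT with $2r$ and with $r$ hidden units. We prove this theorem in full by comparing sums of rank-one terms. The proof consists of one displayed equation. It retains the ReLU identity of the original argument, but needs no pseudoinverse, block construction or optimal parameters. A second short proof avoids that identity as well and lowers the width from $2r$ to $r+1$, which we show is optimal for every $r$.

## 1 Introduction

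Parameter-efficient fine-tuning freezes a pre-trained weight and learns an update from a small family. In LoRA (Hu et al., 2022), the family consists of the matrices of rank at most $r$. In PEANuT (Zhong et al., 2024), it consists of the outputs of a narrow network applied to the frozen weight. The main theorem of Zhong et al., their Proposition 3.2, shows that under an invariance assumption the two families are equally expressive up to a factor of two in width.

Their proof works in parameter space. It selects optimal parameters for each method and converts them into parameters for the other. However, the loss depends only on the resulting update, so the conversion need not be computed.

We therefore work with the updates themselves. A hidden unit contributes a rank-one term $\sigma(\boldsymbol v)\boldsymbol b^\top$, with $\boldsymbol v$ free in the column space of $\mathbf W^0$. Comparing the methods then amounts to counting such terms. This gives three results:

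- **A simpler proof.** We derive the full theorem from one equation, without assuming that the minima are attained (Proposition 3.1).
- **A stronger bound by a different argument.** One extra hidden unit suffices, whatever the rank (Proposition 3.2).
- **Optimality.** That unit cannot be removed in general (Proposition 3.3).

The original proof is already elementary, so the gain in simplicity is modest. Our first proof removes its auxiliary constructions but shares its key idea. The second rests on a different idea and proves more, at the price of a first-derivative test.

## 2 Related Work

We draw on three lines of work and then describe the closest one. None of the results cited here is assumed in our proofs.

**Expressivity of adapters.** Zeng and Lee (2024) study which target networks LoRA can represent. Li et al. (2026) compare fine-tuning methods through, among other invariants, their images in weight space, which is also our viewpoint. Chen (2026) points out that PEANuT produces a fixed update matrix, so its nonlinearity lies only in the parameterization.

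**Semi-nonnegative factorization.** Gillis and Kumar (2015, Section 2) observe that splitting into positive and negative parts turns a rank-$r$ factorization into one of size $2r$ with a nonnegative factor. Their Theorem 1 reduces the size to $r+1$ by a shift. The shift in our second proof is a variant of theirs, and our lower bound quantifies the half-space obstruction that they describe. Their theorem alone does not give our bound, because a hidden unit cannot in general output an arbitrary nonnegative vector.

**Matching losses.** The function minimized in our second proof is the matching loss of Auer et al. (1995), specialized to the ReLU. Diakonikolas et al. (2020, Section 3) use the fact that its stationary points match the first moments of the labels. The related appearance of positive parts in nonnegative moment problems goes back at least to Micchelli et al. (1985).

*The closest work* is the proof in the appendix of Zhong et al. (2024), which is the only earlier proof of the theorem that we know. The use of $x=\sigma(x)-\sigma(-x)$ for this problem is theirs. We are not aware of an earlier statement of the $r+1$ bound for PEANuT. Their appendix also contains a separate density result for the sine activation, which we do not treat.

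## 3 Methodology

This section fixes notation, identifies the removable steps in the existing argument, and states the results.

### 3.1 Preliminary

Fix $\mathbf W^0\in\mathbb R^{d_1\times d_2}$, of any rank, and let $\sigma(x)=\max(x,0)$ act entrywise. At width $k$, the LoRA and PEANuT updates are, respectively,

$$
\mathbf A\mathbf B
\qquad\text{and}\qquad
\sigma(\mathbf W^0\boldsymbol\Theta_1)\boldsymbol\Theta_2,
$$

where $\mathbf A\in\mathbb R^{d_1\times k}$, $\boldsymbol\Theta_1\in\mathbb R^{d_2\times k}$ and $\mathbf B,\boldsymbol\Theta_2\in\mathbb R^{k\times d_2}$.

Let $V$ be the column space of $\mathbf W^0$, and let $\mathbf P$ be the orthogonal projector onto $V$. Zhong et al. write this projector as $\boldsymbol U^0\boldsymbol U^{0\top}$, using the left singular vectors of $\mathbf W^0$. Their *invariance assumption* is

$$
\mathcal L(\mathcal D_{\rm train};\mathbf W)=\mathcal L(\mathcal D_{\rm train};\mathbf P\mathbf W)
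\qquad\text{for all }\mathbf W\in\mathbb R^{d_1\times d_2}.
$$

Write $\ell(\boldsymbol\Delta)=\mathcal L(\mathcal D_{\rm train};\mathbf W^0+\boldsymbol\Delta)$. Since $\mathbf P\mathbf W^0=\mathbf W^0$, the assumption reads

$$
\ell(\boldsymbol\Delta)=\ell(\mathbf P\boldsymbol\Delta)\qquad\text{for all }\boldsymbol\Delta. \tag{1}
$$

We assume nothing else about the loss.

### 3.2 Limitation of the Parameter-Space Argument

The original proof starts from a LoRA minimizer $(\mathbf A^*,\mathbf B^*)$. It forms block matrices from $\pm(\mathbf W^0)^\dagger\mathbf A^*$ and $\pm\mathbf B^*$, multiplies them out, and identifies $\mathbf W^0(\mathbf W^0)^\dagger$ with $\mathbf P$. The other inequality starts afresh from a PEANuT minimizer.

The pseudoinverse serves only to name a preimage of each column of $\mathbf P\mathbf A^*$, and such preimages exist by the definition of $V$. The optimality of the chosen parameters plays no part in either conversion. The following description makes these steps unnecessary.

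### 3.3 Hidden Units as Rank-One Terms

A matrix product is a sum of columns times rows, and the columns of $\mathbf W^0\boldsymbol\Theta_1$ range independently over $V$. The sets of width-$k$ updates are therefore exactly

$$
\begin{aligned}
\text{LoRA:}\quad
\mathcal R_k&=\Big\{\sum_{j=1}^k \boldsymbol a_j\boldsymbol b_j^\top:\ \boldsymbol a_j\in\mathbb R^{d_1},\ \boldsymbol b_j\in\mathbb R^{d_2}\Big\},\\
\text{PEANuT:}\quad
\mathcal N_k&=\Big\{\sum_{j=1}^k \sigma(\boldsymbol v_j)\boldsymbol b_j^\top:\ \boldsymbol v_j\in V,\ \boldsymbol b_j\in\mathbb R^{d_2}\Big\}.
\end{aligned}
$$

We write $\ell(\mathcal R_k)$ and $\ell(\mathcal N_k)$ for the corresponding sets of attainable losses.

### 3.4 Theoretical Analysis

We first state the theorem of Zhong et al. in a form that covers every attainable loss.

**Proposition 3.1.** *Assume (1). For every $r\ge1$,*

$$
\ell(\mathcal N_r)\subseteq\ell(\mathcal R_r)\subseteq\ell(\mathcal N_{2r}).
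$$

*Consequently,*

$$
\inf_{\mathcal N_{2r}}\ell\ \le\ \inf_{\mathcal R_r}\ell\ \le\ \inf_{\mathcal N_r}\ell. \tag{2}
$$

When the minima exist, as the original statement presupposes, (2) is exactly Proposition 3.2 of Zhong et al. Our form also covers losses without a minimizer, such as the logistic loss on separable data. Appendix A.1 gives the proof.

That proof reproduces $\mathbf P\boldsymbol\Delta$ exactly, using two units per rank-one term. By (1), it is enough to produce some update with the same projection as $\boldsymbol\Delta$. This freedom removes the factor of two.

**Proposition 3.2 (One extra unit suffices).** *Assume (1). For every $r\ge1$, we have $\ell(\mathcal R_r)\subseteq\ell(\mathcal N_{r+1})$.*

Since $r+1\le2r$, and a unit can be switched off by setting $\boldsymbol b_j=\boldsymbol 0$, this gives an independent proof of the left inequality in (2). The argument is in Appendix A.2.

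**Proposition 3.3 (One extra unit can be necessary).** *For every $r\ge1$, there are a weight $\mathbf W^0$ and a quadratic loss satisfying (1) such that*

$$
\min_{\mathcal R_r}\ell=0
\qquad\text{and}\qquad
\inf_{\mathcal N_r}\ell\ge\frac1{r+1}.
$$

Thus $r+1$ is the smallest width that matches rank-$r$ LoRA for all weights and all invariant losses. The example is in Appendix A.3.

## 4 Complexity Analysis

We compare what the three arguments use and what they guarantee.

**Proof complexity.** All three use the invariance assumption and the fact that a width-$r$ PEANuT update has rank at most $r$. Their other ingredients are as follows.

| Ingredient | Zhong et al. | Appendix A.1 | Appendix A.2 |
|---|---|---|---|
| Minimizers of the training loss | yes | no | no |
| Pseudoinverse and its projector identity | yes | no | no |
| Block parameter matrices | yes | no | no |
| $x=\sigma(x)-\sigma(-x)$ | yes | yes | no |
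| Positive shift and an auxiliary minimization | no | no | yes |
| Width obtained | $2r$ | $2r$ | $r+1$ |

**Parameter complexity.** Width-$k$ PEANuT has $2kd_2$ parameters, and rank-$r$ LoRA has $r(d_1+d_2)$. With $k=2r$, PEANuT has fewer parameters exactly when $d_1>3d_2$. With $k=r+1$, the condition becomes $d_1>(1+2/r)d_2$. These comparisons concern attainable losses and make no claim about what training finds.

## 5 Conclusion

Once hidden units are written as rank-one terms, one half of the PEANuT–LoRA equivalence is an inclusion of sets and the other is a single equation. The same description leads to the optimal width. After projection, one unit can stand in for any positive vector, and one additional term makes all the left factors positive.

## Appendix A: Details of Theoretical Results

The three proofs below are independent of one another.

### A.1 Proof of Proposition 3.1

Each projected rank-one term is the sum of two hidden units.

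*Proof.* The first inclusion holds because $\mathcal N_r\subseteq\mathcal R_r$. For the second, let $\boldsymbol\Delta=\sum_{j=1}^r\boldsymbol a_j\boldsymbol b_j^\top$. Since $x=\sigma(x)-\sigma(-x)$ and $\pm\mathbf P\boldsymbol a_j\in V$,

$$
\mathbf P\boldsymbol\Delta=\sum_{j=1}^r\Big(\sigma(\mathbf P\boldsymbol a_j)\,\boldsymbol b_j^\top+\sigma(-\mathbf P\boldsymbol a_j)\,(-\boldsymbol b_j)^\top\Big)\in\mathcal N_{2r},
$$

and this update has the same loss as $\boldsymbol\Delta$ by (1). Taking infima gives (2). ∎

### A.2 Proof of Proposition 3.2

We match any positive vector, after projection, with a single unit, and then make every left factor positive.

*Proof.* Let $\boldsymbol p\in\mathbb R^{d_1}$ have strictly positive entries, and define

$$
\varphi(\boldsymbol v)=\sum_{i=1}^{d_1}\Big(\tfrac12\sigma(v_i)^2-p_iv_i\Big).
$$

The $i$-th summand is continuously differentiable, is bounded below, and tends to $+\infty$ as $v_i\to\pm\infty$. Hence $\varphi$ attains a minimum on the subspace $V$. At a minimizer $\boldsymbol v\in V$, the gradient $\sigma(\boldsymbol v)-\boldsymbol p$ is orthogonal to $V$, so

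$$
\mathbf P\sigma(\boldsymbol v)=\mathbf P\boldsymbol p. \tag{3}
$$

Now let $\boldsymbol\Delta=\sum_{j=1}^r\boldsymbol a_j\boldsymbol b_j^\top$, and let $\mathbf 1$ be the all-ones vector. For sufficiently large $t>0$,

$$
\boldsymbol\Delta=\sum_{j=1}^r(\boldsymbol a_j+t\mathbf 1)\,\boldsymbol b_j^\top+(t\mathbf 1)\Big(-\sum_{j=1}^r\boldsymbol b_j\Big)^{\!\top}
$$

is a sum of $r+1$ terms with strictly positive left factors. Replace each left factor $\boldsymbol p$ by the vector $\sigma(\boldsymbol v)$ from (3). The result lies in $\mathcal N_{r+1}$ and has the same projection as $\boldsymbol\Delta$, hence the same loss by (1). ∎

### A.3 Proof of Proposition 3.3

Hidden units output nonnegative vectors, so we choose a target whose columns sum to zero.

*Proof.* Let $d_1=d_2=n=r+1$ and $\mathbf W^0=\mathbf I$. Then $\mathbf P=\mathbf I$, so every loss satisfies (1). Set

$$
\mathbf M=\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top,
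\qquad
\ell(\boldsymbol\Delta)=\|\boldsymbol\Delta-\mathbf M\|_{\rm F}^2.
$$

The matrix $\mathbf M$ is an orthogonal projector of rank $r$, so $\min_{\mathcal R_r}\ell=0$.

Take $\boldsymbol\Delta=\sum_{j=1}^r\sigma(\boldsymbol v_j)\boldsymbol b_j^\top$. Let $S$ be the span of the vectors $\sigma(\boldsymbol v_j)$, and let $\mathbf Q$ be the orthogonal projector onto $S$. If $S=\{\boldsymbol 0\}$, then $\ell(\boldsymbol\Delta)=r\ge 1/n$. Otherwise $S$ contains a nonnegative vector $\boldsymbol h$ with $\|\boldsymbol h\|_2=1$, and

$$
\|\mathbf Q\mathbf 1\|_2\ \ge\ \boldsymbol h^\top\mathbf Q\mathbf 1=\boldsymbol h^\top\mathbf 1=\|\boldsymbol h\|_1\ \ge\ 1.
$$

Since $(\mathbf I-\mathbf Q)\boldsymbol\Delta=\mathbf 0$ and $\dim S\le r$,

$$
\ell(\boldsymbol\Delta)\ \ge\ \|(\mathbf I-\mathbf Q)\mathbf M\|_{\rm F}^2
=\operatorname{tr}\mathbf M-\operatorname{tr}(\mathbf Q\mathbf M)
=r-\dim S+\frac{\|\mathbf Q\mathbf 1\|_2^2}{n}\ \ge\ \frac1n.
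$$

This is the claimed bound. ∎
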